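# Minimal Query Decompositions Below the Truth-Table Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** De Raedt, Jaeger, Lee and Mannila showed that a Boolean inductive query $Q$ of dimension $k$ over $n$ monotonic predicates splits into $k$ disjoint version space queries, and no fewer. Their construction inspects all $2^n$ truth assignments, and its output can be almost that large. We keep the minimal number of sub-queries and reduce the cost exponentially. First, we give a decomposition of size $O(2^{n/2}(|Q|+n^2))$. Secondly, we give a negation-free decomposition of size $O((\Phi+\varepsilon)^n|Q|)$, where $\Phi=1.618\ldots$ is the golden ratio. Given $k$, both can be constructed in essentially the time needed to write them down. Thirdly, we prove that both bases are optimal for black-box constructions. The first is optimal for all deterministic algorithms under the Strong Exponential Time Hypothesis. For monotonic queries we lower the negation-free bound to $O(1.44^n|Q|)$. The same proof gives every monotone Boolean function a monotone real circuit of size $O(1.44^n)$, improving the known bound of $1.5^{n+o(n)}$.

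## 1 Introduction

In constraint-based mining, a user describes the patterns of interest by a query built from predicates such as frequency thresholds and generality tests. Standard solvers handle the conjunction of one monotonic and one anti-monotonic constraint, whose solutions form a version space. A general Boolean query must first be rewritten as a disjunction of such conjunctions. Each disjunct costs a call to the solver, so their number should be small.

De Raedt, Jaeger, Lee and Mannila [12] determined how small it can be. The minimum, called the dimension of the query, is the length of a longest alternating chain, and their canonical decomposition attains it. For $n$ predicates, this decomposition is read off a truth table with $2^n$ entries.

Related decompositions occur in circuit complexity [16, 9]. Amireddy, Jayasurya and Sarma [1] obtain components of polynomial size by allowing a number of them linear in $n$. They attain the minimal number efficiently for functions that alternate equally often along all maximal chains. For general queries, we know of no earlier minimal decomposition of size $(2-\varepsilon)^n\,\mathrm{poly}(|Q|)$.

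We give two such decompositions. In the first, the parts of a sub-query are arbitrary circuits that compute a monotonic and an anti-monotonic function. Here the base drops from $2$ to $\sqrt2$. In the second, monotonicity is visible in the syntax, as it is in [12]: one part uses only positive atoms and the other only negative atoms. Here the base drops to $\Phi=(1+\sqrt5)/2$. Neither base can be lowered by a method that treats the query as a black box, even if it may use $2k-1$ sub-queries in place of $k$.

For queries that are themselves monotonic, the negation-free problem is that of simulating general circuits by monotone ones. The best related bound known to us is $1.5^{n+o(n)}$, for monotone real circuits [3]. We reach the base $1.44$ for both problems.

Section 2 fixes the setting. Section 3 introduces the rank function behind both decompositions, and Section 4 derives the first of them. Section 5 treats negation-free forms, and Section 6 proves the lower bounds. Section 7 discusses related work and open questions.

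## 2 Boolean Inductive Queries

Let $\mathsf m_1,\dots,\mathsf m_n$ be monotonic predicates on a pattern language. Each pattern determines the set $x\subseteq[n]$ of indices of the predicates it satisfies. Generalizing the pattern can only enlarge $x$. We regard a query as a function $Q:2^{[n]}\to\{0,1\}$, and say that it *accepts* $x$ if $Q(x)=1$. An identity between such functions holds for every pattern language and every data set, so we work with subsets of $[n]$ throughout.

Queries are given as circuits with binary $\wedge$ and $\vee$ gates and negations. The size $|Q|$ counts the gates and the $n$ inputs. A circuit is *negation-free* if it uses only $\wedge$, $\vee$ and constants. We write $[E]$ for the truth value of a statement $E$, and $x(i)$ for $[i\in x]$. The sign $\equiv$ denotes congruence modulo 2.

**Definition 2.1** A *$k$-decomposition* of $Q$ is a representation
$$Q=\bigvee_{h=1}^k (M_h\wedge A_h)$$
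with every $M_h$ monotonic and every $A_h$ anti-monotonic. It is *disjoint* if the $k$ sub-queries are mutually exclusive. Its *size* is that of a circuit computing all $M_h$ and $\neg A_h$. It is *negation-free* if that circuit is.

The *dimension* $\dim(Q)$ is the largest $k$ for which there is a chain $z_1\subset\dots\subset z_{2k-1}$ with $Q(z_i)\equiv i$ for all $i$. It is $0$ if $Q$ accepts nothing.

By De Morgan's laws, each $A_h$ of a negation-free decomposition is an $\wedge,\vee$ circuit over the atoms $\neg\mathsf m_i$. The theorem that we improve reads as follows in this notation.

**Theorem 2.2** ([12], Theorems 1.3.6 and 1.4.6) A query $Q$ has a $k$-decomposition if and only if $k\ge\dim(Q)$. A disjoint negation-free decomposition with $k=\dim(Q)$ can be computed in time $2^n\,\mathrm{poly}(|Q|)$.

The condition is necessary because the sets accepted by $M_h\wedge A_h$ form a convex family. Such a family contains at most one of the accepted sets of an alternating chain.

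**Example 2.3** Let $Q(x)=[|x|\ge n/2]$. If $Q=M\wedge A$, then $A$ accepts $[n]$ and hence everything, so $M=Q$. The disjunctive normal form used in [12] then has $\binom n{\lceil n/2\rceil}$ terms. An exponential saving therefore requires a more succinct representation, and we use circuits. □

We study the following problem.

**Given** a query $Q$ and an integer $k$ with $\dim(Q)\le k\le n$,

**Find** a disjoint $k$-decomposition of $Q$ of small size.

Our size bounds apply in particular to $k=\dim(Q)$. For the time bounds, $k$ has to be supplied, since deciding whether $\dim(Q)=0$ is already the unsatisfiability problem on $n$ variables.

## 3 Rank Functions

The canonical decomposition counts alternations from one end of the lattice. We count from both ends and join the two counts in the middle.

**Definition 3.1** Let $\mathrm{lo}(x)$ be the largest $j\ge0$ for which there is a chain $z_1\subset\dots\subset z_j\subseteq x$ with $Q(z_i)\equiv i$ for all $i$. Define $\mathrm{up}(x)$ in the same way with chains $z_1\supset\dots\supset z_j\supseteq x$.

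Write $\bar x=[n]\setminus x$ and $Q^*(x)=Q(\bar x)$. Then $\mathrm{up}(x)$ for $Q$ equals $\mathrm{lo}(\bar x)$ for $Q^*$.

**Lemma 3.2**

(i) The function $\mathrm{lo}$ is nondecreasing, $\mathrm{up}$ is nonincreasing, and $\mathrm{lo}(x)\equiv\mathrm{up}(x)\equiv Q(x)$.

(ii) For $j\ge1$,
$$[\mathrm{lo}(x)\ge j]=\big([\mathrm{lo}(x)\ge j-1]\wedge[Q(x)\equiv j]\big)\vee\bigvee_{i\in x}[\mathrm{lo}(x\setminus\{i\})\ge j].\tag{1}$$

(iii) $\mathrm{lo}(x)+\mathrm{up}(x)\le2\dim(Q)$.

**Proof:** Monotonicity is immediate. If $\mathrm{lo}(x)\not\equiv Q(x)$, a longest chain could be extended by $x$. The same holds for $\mathrm{up}$, which proves (i).

By (i), the right side of (1) implies the left. Conversely, a chain of $j$ sets ends either in $x$ or in a proper subset of $x$. These two cases give the two parts of the right side.

For (iii), take longest chains $z_1,\dots,z_l$ below $x$ and $z'_1,\dots,z'_u$ above $x$, and assume $l+u>0$. From the sequence $z_1,\dots,z_l,z'_u,\dots,z'_1$, delete $z'_u$ if $u>0$, and $z_l$ otherwise. Since $l\equiv u$, the remaining $l+u-1$ sets form a chain on which $Q$ alternates, beginning and ending with $1$. Hence $(l+u)/2\le\dim(Q)$. □

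**Theorem 3.3** Let $k\ge\dim(Q)$, and define
$$\rho(x)=\begin{cases}\mathrm{lo}(x)&\text{if }|x|\le n/2,\\ 2k-\mathrm{up}(x)&\text{if }|x|>n/2.\end{cases}$$
Then $\mathrm{lo}\le\rho\le2k-\mathrm{up}$. Moreover, the functions $M_h=[\rho\ge2h-1]$ and $A_h=[\rho<2h]$, for $1\le h\le k$, form a disjoint $k$-decomposition of $Q$.

**Proof:** The inequalities follow from Lemma 3.2(iii), and they imply $0\le\rho\le2k$. Let $x\subseteq y$. If the same case of the definition applies to both sets, then $\rho(x)\le\rho(y)$ by Lemma 3.2(i). Otherwise $\rho(x)=\mathrm{lo}(x)\le\mathrm{lo}(y)\le\rho(y)$. So $M_h$ is monotonic and $A_h$ is anti-monotonic. Finally, $M_h\wedge A_h=[\rho=2h-1]$, and $\rho(x)$ is odd exactly when $Q(x)=1$. □

**Example 3.4** Let $n=4$, and let $Q$ accept exactly $\{1\}$, $\{1,2,3\}$ and $\{2,3,4\}$. The dimension is 2, and with $k=2$ these sets have ranks $1$, $3$ and $3$. Counting only from below would put $\{2,3,4\}$ in the first component after inspecting its eight subsets. The rank $\rho$ puts it in the second after inspecting its two supersets. □

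## 4 Query Decomposition

The value $\rho(x)$ depends on at most $2^{n/2}$ values of $Q$. A circuit can find the relevant sets from $x$.

**Theorem 4.1** Given $Q$ and $k$ with $\dim(Q)\le k\le n$, a disjoint $k$-decomposition of size $O(2^{n/2}(|Q|+n^2))$ can be computed in time $2^{n/2}\,\mathrm{poly}(|Q|)$.

**Proof:** Put $m=\lfloor n/2\rfloor$. For $\pi\subseteq[m]$, let $x_\pi$ contain the $r$-th smallest element of $x$ for each $r\in\pi$ with $r\le|x|$. All bits "$i$ is the $r$-th smallest element of $x$" can be computed with $O(n^2)$ gates. Each $x_\pi$, together with $Q(x_\pi)$, then costs $O(n^2+|Q|)$ gates.

We compute $[\mathrm{lo}(x_\pi)\ge j]$ for $j\le2k$ from (1), by induction on $|\pi|+j$. In the last disjunction we use the sets $x_{\pi\setminus\{r\}}$ with $r\in\pi$. Terms with $r>|x|$ do no harm, since there $x_{\pi\setminus\{r\}}=x_\pi$. This costs $O(n^2)$ gates for each $\pi$.

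If $|x|\le n/2$, then $x_{[m]}=x$, so we have obtained $\mathrm{lo}(x)$. If $|x|>n/2$, the same circuit for $Q^*$, applied to $\bar x$, gives $\mathrm{up}(x)$. Selecting between the two yields $\rho(x)$, and Theorem 3.3 applies. □

## 5 Negation-Free Forms

The circuit just described uses negations both to locate the elements of $x$ and to evaluate $Q$. We now compute the same decomposition without them.

### 5.1 Selectors and Blocks

A gate *separates* a family $X$ from a family $Y$ if it accepts every member of $X$ and rejects every member of $Y$. The input of a circuit is denoted by $w$. For a fixed set $\alpha$, the test $[\alpha\subseteq w]$ is a conjunction of inputs. Empty conjunctions are $1$ and empty disjunctions are $0$.

Let $\mathrm{enc}(z)$ be the vector of the $2n$ bits $[z(i)=c]$, for $i\in[n]$ and $c\in\{0,1\}$. Pushing negations to the inputs turns any circuit $Q$ into a negation-free circuit $Q^+$ of size $O(|Q|)$ with $Q^+(\mathrm{enc}(z))=Q(z)$.

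We use the following standard form of hashing.

**Lemma 5.1** Let $m,D\ge1$ and $|\Omega|\le2^m$. Let $\mathcal N$ be a family of at most $2^m$ subsets of $\Omega$, each of size at most $D$. There are at most $7mD$ sets $S\subseteq\Omega$, called *selectors*, such that whenever $\omega\in N\in\mathcal N$, some selector satisfies $S\cap N=\{\omega\}$.

**Proof:** Put each element into $S$ independently with probability $1/(2D)$. For a fixed pair $(\omega,N)$, we get $S\cap N=\{\omega\}$ with probability at least $1/(4D)$. Thus $\lceil6mD\rceil$ independent trials all fail with probability at most $e^{-3m/2}<4^{-m}$. There are at most $4^m$ pairs. □

Fix a constant $m$ and cut $[n]$ into $\ell=\lceil n/m\rceil$ blocks of at most $m$ elements. Write $x_t$ for the part of $x$ in block $t$. Objects that concern only one block can be found by exhaustive search in constant time.

**Definition 5.2** A *slot system* gives each block $t$ a finite set of *slots*. Each slot $\tau$ carries two families $X(\tau)$ and $Y(\tau)$ of subsets of the block. For all $\alpha\subseteq\beta$ within block $t$, a slot $\sigma_t(\alpha,\beta)$ is designated whose first family contains $\alpha$ and whose second contains $\beta$.

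A *state* is a sequence $s=(s_1,\dots,s_r)$ of slots for the first $r$ blocks. It is *full* if $r=\ell$. We put
$$X(s)=\{x\subseteq[n]: x_t\in X(s_t)\text{ for all }t\le r\},$$
and define $Y(s)$ likewise. The state $s[t:\alpha,\beta]$ is obtained from $s$ by replacing $s_t$ with $\sigma_t(\alpha,\beta)$.

Given families $X$ and $Y$ that are to be separated, we say that a gate *solves* $s$ if it separates $X\cap X(s)$ from $Y\cap Y(s)$. The goal is to solve the empty state.

**Lemma 5.3** Let $s$ be a state of length $t-1<\ell$. If every extension $(s,\tau)$ is solved by a gate $E_{s,\tau}$, then $s$ can be solved with a constant number of further $\wedge$ and $\vee$ gates.

**Proof:** With $\alpha$ and $\beta$ ranging over subsets of block $t$, take
$$\bigvee_\alpha\Big([\alpha\subseteq w]\wedge\bigwedge_{\beta\supseteq\alpha}E_{s,\sigma_t(\alpha,\beta)}\Big).$$
On $x\in X\cap X(s)$, the term $\alpha=x_t$ is true. On $y\in Y\cap Y(s)$, every term with $\alpha\subseteq y_t$ has a false conjunct, namely the one with $\beta=y_t$. □

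### 5.2 General Queries

**Lemma 5.4** Fix $\varepsilon>0$. Let $0\le a\le b\le n$ and $1\le j\le2n$, and put $N(a,b)=\max_{i\le a}\binom bi$. There is a negation-free circuit of size $O((1+\varepsilon)^nN(a,b)\,|Q|)$ that separates
$$X=\{x:|x|=a,\ \mathrm{lo}(x)\ge j\}\quad\text{from}\quad Y=\{y:|y|=b,\ \mathrm{lo}(y)<j\}.$$
It can be constructed in time $(1+\varepsilon)^nN(a,b)\,\mathrm{poly}(|Q|)$.

**Proof:** *Slots.* Fix a block and two sizes $a'\le b'$ not exceeding the size of the block. Apply Lemma 5.1 with $\Omega$ the family of $a'$-subsets of the block. For each $b'$-subset $\beta$, let $\mathcal N$ contain the family of $a'$-subsets of $\beta$.

Each selector $S$ becomes a slot $\tau$ of *type* $(a',b')$. We put $X(\tau)=S$, and let $Y(\tau)$ consist of the $b'$-sets that contain exactly one member of $S$. There are at most $7m\binom{b'}{a'}$ slots of this type, and Lemma 5.1 provides the designated slots.

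Call a state *small* if its types $(a_t,b_t)$ satisfy $\sum a_t\le a$ and $\sum b_t\le b$. For such types,
$$\prod_t\binom{b_t}{a_t}\le\binom{\sum b_t}{\sum a_t}\le N(a,b).$$
Hence there are at most $(\ell+1)\big(7m(m+1)^2\big)^\ell N(a,b)$ small states. For a sufficiently large constant $m$, this is $O((1+\varepsilon/2)^nN(a,b))$.

A state that is not small is solved by the constant $0$ if $\sum a_t>a$, and by the constant $1$ otherwise. By Lemma 5.3, it remains to solve the small full states.

*Evaluating $Q$.* Let $s$ be a small full state. Every $w\in X(s)\cup Y(s)$ contains exactly one member of $X(s)$, which we call $s(w)$. For such $w$, and for $i$ in block $t$,
$$[s(w)(i)=c]=\bigvee_{\alpha\in X(s_t),\ \alpha(i)=c}[\alpha\subseteq w].$$
Feeding these bits to $Q^+$ and $(\neg Q)^+$ gives gates $P_{s,1}$ and $P_{s,0}$. They satisfy $P_{s,c}(w)=[Q(s(w))=c]$ on $X(s)\cup Y(s)$.

*Following chains.* Put $G_{s,0}=1$. For $1\le h\le j$, put
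$$G_{s,h}=\big(G_{s,h-1}\wedge P_{s,\,h\bmod2}\big)\vee\bigvee_{t}\ \bigvee_{\alpha\in X(s_t)}\ \bigvee_{i\in\alpha}\Big([\alpha\subseteq w]\wedge\bigwedge_{\substack{\beta\in Y(s_t)\\ \beta\supseteq\alpha}}G_{s[t:\,\alpha\setminus\{i\},\beta],\,h}\Big).$$
Each modified state has $a_t$ lowered by one and $b_t$ unchanged, so it is small. We show by induction on $h+\sum a_t$ that:

- $G_{s,h}$ accepts every $x\in X(s)$ with $\mathrm{lo}(x)\ge h$;
- $G_{s,h}$ rejects every $y\in Y(s)$ with $\mathrm{lo}(s(y))<h$.

Both claims are trivial for $h=0$. For the first claim, use (1). If its first part holds at $x$, then so does the first part of $G_{s,h}$. Otherwise $\mathrm{lo}(x\setminus\{i\})\ge h$ for some $i\in x$, say in block $t$. Take $\alpha=x_t$. Every state $s'$ in the corresponding conjunction has $x\setminus\{i\}\in X(s')$. Its gate accepts $x\setminus\{i\}$ by induction. Being negation-free, it also accepts $x$.

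For the second claim, let $z=s(y)$. Either $\mathrm{lo}(z)<h-1$, or $\mathrm{lo}(z)=h-1$ and so $Q(z)\not\equiv h$. In both cases the first part of $G_{s,h}$ is false. In any other term, $\alpha\subseteq y$ forces $\alpha=z_t$. The state $s'$ belonging to $\beta=y_t$ satisfies $y\in Y(s')$ and $s'(y)=z\setminus\{i\}$. Its gate rejects $y$ by induction.

Since $\mathrm{lo}(s(y))\le\mathrm{lo}(y)$, the gate $G_{s,j}$ solves $s$. We have used $O(|Q|+n^2)$ gates per small state. The small states can be listed by extending prefixes, which gives the time bound. □

**Theorem 5.5** Fix $\varepsilon>0$. Given $Q$ and $k$ with $\dim(Q)\le k\le n$, a disjoint negation-free $k$-decomposition of size $O((\Phi+\varepsilon)^n|Q|)$ can be computed in time $(\Phi+\varepsilon)^n\,\mathrm{poly}(|Q|)$.

**Proof:** By Theorem 3.3, it suffices to compute $[\rho\ge j]$ for $1\le j\le2k$. For all $0\le a,b\le n$, we build a circuit $C_{a,b}$ separating
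$$\{x:|x|=a,\ \rho(x)\ge j\}\quad\text{from}\quad\{y:|y|=b,\ \rho(y)<j\}.$$
Then $[\rho\ge j]=\bigvee_a\bigwedge_bC_{a,b}$.

If $a>b$, take the threshold $[|w|\ge a]$. It has a negation-free circuit of size $O(n^2)$.

Suppose that $a\le b$ and $a+b\le n$. Then $a\le n/2$, so $\mathrm{lo}(x)=\rho(x)\ge j$, while $\mathrm{lo}(y)\le\rho(y)<j$. Lemma 5.4 applies, and
$$N(a,b)\le\sum_{i\le n/2}\binom{n-i}{i}\le\Phi^n,$$
because the sum is the $(n+1)$-st Fibonacci number.

Finally, suppose that $a\le b$ and $a+b>n$. Put $j^*=2k-j+1$. Since $b>n/2$, we have $\mathrm{up}(y)=2k-\rho(y)\ge j^*$, while $\mathrm{up}(x)\le2k-\rho(x)<j^*$. Apply Lemma 5.4 to $Q^*$ and $j^*$, with the sizes $n-b\le n-a$. Their sum is less than $n$, so the same size bound holds. The resulting circuit $C$ accepts every $\bar y$ and rejects every $\bar x$. Exchanging $\wedge$ with $\vee$ and $0$ with $1$ gives a negation-free circuit for $\neg C(\bar w)$, which serves as $C_{a,b}$.

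There are $O(n^3)$ triples $(a,b,j)$. This factor is absorbed by using a smaller $\varepsilon$ in Lemma 5.4. □

### 5.3 Monotonic Queries

In Lemma 5.4, a slot lets the larger set identify the smaller set exactly. When $Q$ is monotonic, it is enough for the two sets to agree on some set between them. A slot may even fail on a pair, provided that an earlier slot handles that pair.

**Definition 5.6** Consider a ground set of $m=p+q+r$ elements. A *pair of type* $(p,q,r)$ consists of sets $\alpha\subseteq\beta$ with $|\alpha|=r$ and $|\beta|=q+r$.

An *entry* consists of a partial map $f$ on the $r$-sets and a partial map $g$ on the $(q+r)$-sets. Their values are subsets of the ground set, with $f(\alpha)\supseteq\alpha$ and $g(\beta)\subseteq\beta$. The entry *catches* a pair if $f(\alpha)$ and $g(\beta)$ are both defined.

An *agreement list* is a sequence of entries such that every pair of the type is caught, and the first entry that catches it has $f(\alpha)=g(\beta)$. Let $\Lambda(p,q,r)$ be the least length of an agreement list.

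A triple $(U,V,W)$ of numbers at least $1$ is *feasible* if there is a polynomial $P$, nondecreasing on the nonnegative integers, such that
$$\Lambda(p,q,r)\le P(p+q+r)\,U^pV^qW^r\quad\text{for all }p,q,r.$$

Increasing a coordinate preserves feasibility. So does exchanging $U$ and $W$, as one sees by complementing all sets.

The slots of Lemma 5.4 form an agreement list, with $f(\alpha)=\alpha$ for $\alpha\in S$ and with $g(\beta)$ the unique member of $S$ inside $\beta$. Since $\binom{q+r}r\le\theta^{-q}(1-\theta)^{-r}$,
$$\big(1,\ 1/\theta,\ 1/(1-\theta)\big)\ \text{ is feasible for every }0<\theta<1.\tag{2}$$

**Lemma 5.7** If $(U,V,W)$ is feasible and $\gamma>0$, then the following triple is feasible:
$$(U',V',W')=\Big(\frac{U+\gamma}{1+\gamma},\ \frac{V+\gamma}{1+\gamma},\ \frac{W(V+\gamma)}V\Big).$$

**Proof:** Fix a type with $m\ge1$. We will delete a $d$-set $R$ disjoint from $\alpha$ and use an agreement list on the remaining elements. Choose $d\in\{0,\dots,p+q\}$ to maximize $\binom{p+q}d\gamma^d$. Then
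$$\eta:=\binom{p+q}d^{-1}\le(m+1)\gamma^d(1+\gamma)^{-(p+q)}.$$
Let $I=\{i:0\le i\le p,\ 0\le d-i\le q\}$. For $i\in I$, put
$$K_i=P(m)\,U^{p-i}V^{q-d+i}W^r.$$
For every $d$-set $R$ and every $i\in I$, fix an agreement list $L(R,i)$ of type $(p-i,\,q-d+i,\,r)$ on the complement of $R$, of length at most $K_i$.

*Choosing the sets to delete.* Let $\mathcal R$ contain each $d$-set independently with probability $\eta$. For a $(q+r)$-set $\beta$, give $R$ the weight $K_{|R\setminus\beta|}$ if $|R\setminus\beta|\in I$, and weight $0$ otherwise. The expected total weight of $\mathcal R$ is
$$\begin{aligned}\eta\sum_{i\in I}\binom pi\binom{q+r}{d-i}K_i&\le\frac{(m+1)P(m)}{(1+\gamma)^{p+q}}\Big(\frac WV\Big)^r(U+\gamma)^p(V+\gamma)^{q+r}\\&=(m+1)P(m)\,U'^pV'^qW'^r=:Z/4.\end{aligned}$$
Here we wrote $\gamma^d=\gamma^i\gamma^{d-i}$ and bounded the sum by a product of two binomial expansions.

Call $\alpha$ *good* for $\mathcal R$ if some member of $\mathcal R$ is disjoint from it. This has probability at least $1-1/e$. Call $\beta$ *good* if its total weight is at most $Z$. This has probability at least $3/4$. So both members of a given pair are good with probability greater than $1/3$.

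There are at most $3^m$ pairs, and $(2/3)^{3m}<3^{-m}$. Hence there are $3m$ families $\mathcal R$ such that every pair is good for at least one of them. For each family we build a list that handles all its good pairs and is undefined on sets that are not good. The concatenation of these lists is an agreement list.

*The list for one family.* For each good $\alpha$, fix $R(\alpha)\in\mathcal R$ disjoint from $\alpha$. Order $I$ so that $K_i$ is nondecreasing. For good $\beta$, let $N_i(\beta)$ consist of those $R\in\mathcal R$ for which $|R\setminus\beta|$ is $i$ or a later member of $I$. The weight bound gives
$$|N_i(\beta)|\le Z/K_i.$$
For each $i$, Lemma 5.1 provides at most $7mZ/K_i$ selectors for these families. If $Z<K_i$, the families are empty and we take no selectors.

We create an entry $(i,h,S)$ for each $i\in I$, each position $h\le K_i$, and each selector $S$ for $i$. Entries are ordered first by $i$, in the order just chosen, and then by $h$. Write $f_{R,i,h}$ and $g_{R,i,h}$ for the maps at position $h$ of $L(R,i)$. On good sets, the new entry is defined by
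$$\begin{aligned}f(\alpha)&=f_{R(\alpha),i,h}(\alpha)&&\text{if }R(\alpha)\in S,\\ g(\beta)&=g_{R,i,h}(\beta\setminus R)&&\text{if }S\cap N_i(\beta)=\{R\}\text{ and }|R\setminus\beta|=i,\end{aligned}$$
provided that the right side exists. Elsewhere it is undefined.

Consider a good pair $\alpha\subseteq\beta$, and put $R_0=R(\alpha)$ and $i_0=|R_0\setminus\beta|$. Since $R_0$ avoids $\alpha$, we have $i_0\in I$. Suppose that an entry $(i,h,S)$, with $i$ no later than $i_0$, catches the pair. Then $R_0\in S\cap N_i(\beta)$, so the set $R$ in the definition of $g$ is $R_0$. It follows that $i=i_0$ and that position $h$ of $L(R_0,i_0)$ catches $(\alpha,\beta\setminus R_0)$.

Conversely, every such position gives an entry that catches the pair, because some selector isolates $R_0$ in $N_{i_0}(\beta)$. The first entry that catches the pair therefore comes from the first catching position of $L(R_0,i_0)$. At that entry, $f(\alpha)=g(\beta)$.

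Each $i$ contributes at most $7mZ$ entries. The total length is at most $3m(m+1)\cdot7mZ$, which proves feasibility. □

Let $\xi=1.1996\ldots$ be the positive solution of $\xi\tanh\xi=1$. Then $\xi^2=1.4392\ldots<1.44$.

**Lemma 5.8** For every $\kappa>\xi^2$, the triple $(\kappa,\kappa,\kappa)$ is feasible.

**Proof:** Write $V=1/v$ with $0<v<1$, and let $v<v'<1$. Choosing $\gamma$ in Lemma 5.7 so that $V'=1/v'$ gives
$$U'=1+(U-1)\frac{v(1-v')}{v'(1-v)},\qquad W'=W\,\frac{1-v}{1-v'}.$$
For $v'=v+\delta$, these become
$$U'=U-\frac{\delta(U-1)}{v(1-v)}+O(\delta^2),\qquad W'=W+\frac{\delta W}{1-v}+O(\delta^2).$$

Start from a feasible triple $(u,1/v,u)$. Apply this step, exchange the outer coordinates, and apply it again. Then raise the smaller outer coordinate to the larger. The result is a feasible triple $(\tilde u,\,1/(v+2\delta),\,\tilde u)$ with
$$\tilde u=u+2\delta\Big(\frac1{2v(1-v)}-\frac u{2v}\Big)+O(\delta^2).$$
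The error is uniform for bounded $u$ and for $v$ in a compact subinterval of $(0,1)$. Up to this error, we have made an Euler step for the linear equation
$$\frac{du}{dv}=\frac1{2v(1-v)}-\frac u{2v}.$$

By (2), we may start at $v=\theta$ and $u=1/(1-\theta)$, for any $0<\theta<\xi^{-2}$. Divide $[\theta,\xi^{-2}]$ into equal steps. As the step size tends to zero, the final value of $u$ tends to the value at $v=\xi^{-2}$ of the solution
$$u(v)=\frac{\operatorname{artanh}\sqrt v+C_\theta}{\sqrt v},\qquad C_\theta=\frac{\sqrt\theta}{1-\theta}-\operatorname{artanh}\sqrt\theta.$$
Since $1/\xi=\tanh\xi$, this value is $\xi^2+\xi C_\theta$. It tends to $\xi^2$ as $\theta\to0$, and the final middle coordinate is exactly $\xi^2$. Thus finitely many applications of Lemma 5.7 reach a triple with all coordinates below $\kappa$. □

**Theorem 5.9** If $Q$ computes a monotonic function, then an equivalent negation-free circuit of size $O(1.44^n|Q|)$ can be computed in time $1.44^n\,\mathrm{poly}(|Q|)$.

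**Proof:** Fix $\kappa$ with $\xi^2<\kappa<1.44$. In each block, concatenate shortest agreement lists of all types. By Lemma 5.8, applied with a slightly smaller constant, the result has length at most $\kappa^m$ once the block size $m$ is large enough.

Use the entries as slots. Let $X(\tau)$ and $Y(\tau)$ be the domains of the maps $f_\tau$ and $g_\tau$, and let $\sigma_t(\alpha,\beta)$ be the first entry that catches the pair. There are $O(n\kappa^n)$ states. Take $X=Q^{-1}(1)$ and $Y=Q^{-1}(0)$. By Lemma 5.3, it suffices to solve each full state $s$ by a gate $G_s$.

For $i$ in block $t$ and $c\in\{0,1\}$, define
$$u_{i,c}=\bigvee_{\substack{\alpha\in X(s_t)\\ f_{s_t}(\alpha)(i)=c}}\Big([\alpha\subseteq w]\wedge\bigwedge_{\substack{\beta\in Y(s_t),\ \beta\supseteq\alpha\\ g_{s_t}(\beta)\ne f_{s_t}(\alpha)}}G_{s[t:\alpha,\beta]}\Big),\qquad G_s=Q^+(u).$$
The entry $s_t$ catches each pair in the inner conjunction, but its two maps disagree there. Hence $\sigma_t(\alpha,\beta)$ comes strictly before $s_t$. The definition is therefore acyclic, and we may use induction on the sum of the positions of the slots in their lists.

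Let $x\in X(s)$ with $Q(x)=1$, and put $z=\bigcup_tf_{s_t}(x_t)$. Then $z\supseteq x$, so $Q(z)=1$. By induction, every term with $\alpha=x_t$ is true on $x$. Thus $u\ge\mathrm{enc}(z)$ coordinatewise, and $G_s(x)=1$.

Let $y\in Y(s)$ with $Q(y)=0$, and put $z=\bigcup_tg_{s_t}(y_t)$. Then $z\subseteq y$, so $Q(z)=0$. A term that is true on $y$ has $\alpha\subseteq y_t$. It also has $f_{s_t}(\alpha)=g_{s_t}(y_t)$, since otherwise its conjunct for $\beta=y_t$ would be false by induction. Thus $u\le\mathrm{enc}(z)$, and $G_s(y)=0$.

Each state costs $O(|Q|)$ gates, and $n\kappa^n=O(1.44^n)$. □

A *monotone real circuit* has gates that compute arbitrary nondecreasing real functions of at most two arguments. A *slice function* is $0$ below some Hamming weight and $1$ above it, with arbitrary values at that weight. Rosenbloom [18] proved that every slice function has a monotone real circuit of size linear in its number of variables.

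**Corollary 5.10** Every monotone Boolean function of $n$ variables has a monotone real circuit of size $O(1.44^n)$.

**Proof:** The preceding proof uses only that $Q^+$ is monotonic and satisfies $Q^+(\mathrm{enc}(z))=Q(z)$. All vectors $\mathrm{enc}(z)$ have weight $n$, so we may take $Q^+$ to be a slice function of $2n$ variables. Each state then costs $O(n)$ gates, and $n^2\kappa^n=O(1.44^n)$. □

## 6 Lower Bounds

We return to general queries and show that the bases $\sqrt2$ and $\Phi$ are forced for methods that use $Q$ only through its values.

**Definition 6.1** A *$(k,K)$-scheme of cost $T$* is a deterministic algorithm with input $x\subseteq[n]$ and an oracle for $Q$. It makes at most $T$ oracle calls, possibly adaptively, and returns bits $M_h^Q(x)$ and $A_h^Q(x)$ for $1\le h\le K$. Whenever $\dim(Q)\le k$, these functions must form a $K$-decomposition of $Q$.

The scheme is *safe* if $M_h^Q$ is monotonic and $A_h^Q$ is anti-monotonic for every $Q$, whatever its dimension.

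Theorem 3.3 gives a $(k,k)$-scheme of cost $2^{n/2}$. Safety is the black-box counterpart of being negation-free: monotonicity must not depend on a promise about $Q$.

Theorem 5.5 gives a safe $(k,k)$-scheme of cost $O((\Phi+\varepsilon)^n)$. Indeed, its circuit depends on $Q$ only through copies of $Q^+$ and $(\neg Q)^+$. Replace each copy by the following gate on its $n$ input pairs. It returns $0$ if some pair is $00$. Otherwise it returns $1$ if some pair is $11$. Otherwise its input is $\mathrm{enc}(z)$ for some $z$, and it returns $Q(z)$ or $\neg Q(z)$, respectively. This gate is monotonic for every $Q$ and makes at most one oracle call.

**Theorem 6.2** Let $1\le k=o(n)$ and $K<2k$. Every $(k,K)$-scheme has cost at least $2^{n/2-o(n)}$. Every safe $(k,K)$-scheme has cost at least $\Phi^{n-o(n)}$.

**Proof:** For the first claim, run the scheme on a set $w$ of size $\lfloor n/2\rfloor$, with the oracle that rejects everything. No $h$ has $M_h(w)=A_h(w)=1$. Since $K<2k$, either fewer than $k$ of the $M_h(w)$ equal $1$, or fewer than $k$ of the $A_h(w)$ do. We treat the first case. The second is symmetric, with supersets in place of subsets.

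Choose a uniformly random chain $z_1\subset\dots\subset z_{2k-1}\subseteq w$ with consecutive sizes starting at $\lfloor n/4\rfloor$. Each $z_i$ is uniform over $2^{n/2-o(n)}$ sets. If $T$ is below the least of these counts, some such chain avoids all oracle calls of the run.

Let $Q$ accept exactly $z_1,z_3,\dots,z_{2k-1}$. Then $\dim(Q)=k$, and the run on $w$ is unchanged. The $k$ accepted sets belong to different sub-queries. Each of these sub-queries has $M_h(w)=1$ by monotonicity, a contradiction.

For the second claim, put $a=\lfloor n/(1+\Phi^2)\rfloor$. Stirling's formula gives
$$N:=\min_{0\le i<2k}\binom{n-a}{a-i}=\Phi^{n-o(n)}.$$
Choose a uniformly random maximal chain $z_0\subset\dots\subset z_n$, and consider its segments
$$Z_0=\{z_{a-2k+1},\dots,z_a\},\qquad Z_1=\{z_{n-a},\dots,z_{n-a+2k-1}\}.$$
Let $Q_0$ accept exactly $z_{a-2k+1},z_{a-2k+3},\dots,z_{a-1}$. Let $Q_1$ accept exactly $z_{n-a+1},z_{n-a+3},\dots,z_{n-a+2k-1}$. Both have dimension $k$.

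The $2k$ runs on the members of $Z_0$ with oracle $Q_0$ are determined by $Z_0$. Conditioned on $Z_0$, each member of $Z_1$ is uniform over at least $N$ sets of its size. So these runs call the oracle on a member of $Z_1$ with probability at most $2kT/N$. The same holds with the indices $0$ and $1$ exchanged.

If $4kT<N$, there is a chain for which neither event occurs. All these runs are then unchanged under the oracle $Q=Q_0\vee Q_1$. Hence
$$F=\bigvee_{h=1}^K(M_h^Q\wedge A_h^Q)$$
agrees with $Q$ on $Z_0\cup Z_1$, which gives $\dim(F)\ge2k$. By safety, the displayed expression is a $K$-decomposition of $F$. This contradicts $K<2k$. □

The first bound has a conditional analogue for algorithms that may inspect the circuit. The Strong Exponential Time Hypothesis [13] implies that no deterministic algorithm decides satisfiability of circuits $C$ on $m$ variables in time $2^{(1-\varepsilon)m}\,\mathrm{poly}(|C|)$ for a fixed $\varepsilon>0$.

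**Theorem 6.3** Assume this hypothesis, and let $0<\varepsilon<1/2$. No deterministic algorithm computes a $1$-decomposition of every query $Q$ with $\dim(Q)\le1$ in time $2^{(1/2-\varepsilon)n}\,\mathrm{poly}(|Q|)$.

**Proof:** Suppose that such an algorithm exists. Let $C$ have $m+1\ge2$ variables, and obtain $C_0$ and $C_1$ by fixing the first one.

For $v\in\{0,1\}^m$, let $\hat v$ be $v$ followed by its number of zeros in binary. The strings $\hat v$ form an antichain, because turning zeros into ones lowers that number. In particular, none of them is all zeros or all ones.

Define a query on $n=2m+O(\log m)$ variables. It accepts $(\hat v,\mathbf0)$ when $C_0(v)=1$, accepts $(\mathbf1,\hat v)$ when $C_1(v)=1$, and rejects everything else. It has polynomial size, and it rejects $w=(\mathbf1,\mathbf0)$.

Run the algorithm for its allotted time. Choose $C_0$ if it returns circuits $M,A$ with $M(w)=1$, and choose $C_1$ otherwise. There are three cases in which $C$ is satisfiable.

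- If only $C_0$ is satisfiable, the query accepts a nonempty antichain below $w$. It has dimension 1, so $M(w)=1$.
- If only $C_1$ is satisfiable, the query accepts a nonempty antichain above $w$. Then $A(w)=1$, and so $M(w)=0$.
- If both are satisfiable, either choice will do.

Thus the choice preserves satisfiability. Repeating it until one variable remains decides satisfiability in time $2^{(1-2\varepsilon)m}\,\mathrm{poly}(|C|)$. □

## 7 Conclusions

A decomposition with the minimal number of sub-queries does not require the truth table of the query. For black-box constructions, the optimal base is $\sqrt2$. It is the golden ratio when monotonicity must hold by construction.

Several of our tools come from circuit complexity. Counting alternations below a point goes back to Markov [16] and also underlies [9, 1]. Replacing negated inputs by monotone substitutes is due to Berkowitz [7]. Kardeş [14] applies such substitutions recursively, and computes a monotone function on $d$ consecutive layers with overhead $n^{d+O(1)}$. Cavalar and Oliveira [11] give monotone circuits of size $2^{n-n/O(\log s)^{d-1}}$ for monotone functions with unbounded fan-in circuits of depth $d$ and size $s$. Theorem 5.9 saves a constant fraction of the exponent without any restriction on depth.

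Cutting the variables into blocks and hashing the subsets of each block is an idea from secret sharing [2, 4]. That line of work led to the $1.5^{n+o(n)}$ bound of [3], which holds even for formulas. Corollary 5.10 improves it only for circuits. Nir [17] has since obtained linear secret sharing with shares of size $O(2^{n/2})$. That is a bound for monotone span programs, and we know of no corresponding consequence for monotone circuits of fan-in two.

Lemma 5.7 adapts the covering and binning of Wyner and Ziv [20] to a setting without errors, where the order of the list takes care of atypical pairs. Alternating many small steps, as in Lemma 5.8, is inspired by interactive protocols for the AND function [15, 10]. The second part of Theorem 6.2 is in the spirit of lower bounds for local monotonicity filters [8]. Theorem 6.3 combines Berger's code [6] with Selman's self-reduction argument [19]. Background on the circuit constructions used without comment can be found in [5].

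Three questions remain. The first is whether $\xi^2$ is the optimal base for agreement lists, for which we have no matching lower bound. The second is whether Theorem 5.5 holds with formulas in place of circuits. The third concerns individual queries. Our lower bounds are black-box or conditional, so they do not exclude the existence of smaller decompositions for every query of polynomial size.

## References

1. P. Amireddy, S. Jayasurya, and J. Sarma. Power of decision trees with monotone queries. arXiv:2301.00136, 2023.
2. B. Applebaum, A. Beimel, O. Nir, and N. Peter. Better secret sharing via robust conditional disclosure of secrets. In *Proceedings of STOC*, 2020.
3. B. Applebaum, A. Beimel, O. Nir, N. Peter, and T. Pitassi. Secret sharing, slice formulas, and monotone real circuits. In *Proceedings of ITCS*, 2022. ECCC TR22-006.
4. B. Applebaum and O. Nir. Upslices, downslices, and secret-sharing with complexity of $1.5^n$. In *Proceedings of CRYPTO*, 2021.
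5. S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.
6. J. M. Berger. A note on error detection codes for asymmetric channels. *Information and Control*, 4, 1961.
7. S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
8. A. Bhattacharyya, E. Grigorescu, M. Jha, K. Jung, S. Raskhodnikova, and D. P. Woodruff. Lower bounds for local monotonicity reconstruction from transitive-closure spanners. *SIAM Journal on Discrete Mathematics*, 26, 2012.
9. E. Blais, C. L. Canonne, I. C. Oliveira, R. A. Servedio, and L.-Y. Tan. Learning circuits with few negations. In *Proceedings of RANDOM*, 2015.
10. M. Braverman, A. Garg, D. Pankratov, and O. Weinstein. From information to exact communication. In *Proceedings of STOC*, 2013.
11. B. P. Cavalar and I. C. Oliveira. Constant-depth circuits vs. monotone circuits. arXiv:2305.06821, 2023.
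12. L. De Raedt, M. Jaeger, S. D. Lee, and H. Mannila. A theory of inductive query answering. In *Inductive Databases and Constraint-Based Data Mining*. Springer, 2010.
13. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.
14. G. Kardeş. Nearly optimal negation bounds for monotone Boolean functions. arXiv:2612.00464, 2026.
15. N. Ma and P. Ishwar. Some results on distributed source coding for interactive function computation. *IEEE Transactions on Information Theory*, 57, 2011.
16. A. A. Markov. On the inversion complexity of a system of functions. *Journal of the ACM*, 5, 1958.
17. O. Nir. Resolving the worst-case complexity of linear secret sharing. ECCC TR26-146, 2026.
18. A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Information Processing Letters*, 61:161–164, 1997.
19. A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13, 1979.
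20. A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 22, 1976.
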